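# Learning the Hiring Manager from Hires Alone: Polynomial Sample Complexity for Independent Scores and Random Applicant Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

What a screening algorithm does to the diversity and quality of hires depends on the manager who chooses from its shortlists. A firm typically sees neither the manager's scores nor the quality of anyone who was not hired. We show that it can nevertheless learn the consequences of every screening policy at once.

In each job, the firm shortlists at most $k$ of $n\ge 2k+3$ i.i.d. applicants and observes only the hires, their order, and their performance. Candidates are scored independently given their resumes, and the true model lies in a finite class $\mathcal M$. We assume no functional form for the noise or for the dependence between scores and quality. If the firm may experiment with arbitrary shortlists of size at most $k$, then $n^6\,\mathrm{poly}(k/\varepsilon)\ln|\mathcal M|$ jobs suffice to forecast all shortlists of a pool simultaneously, with expected worst-shortlist error $\varepsilon$. For i.i.d. jobs, this gives the whole quality–diversity frontier and a near-optimal screener for every diversity target.

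With one hire per job and a bounded-overlap condition, $n^6$ improves to $n^2$, and this exponent is optimal for $k\ge3$. Passively collected logs can require order $n^k$ jobs for fixed $k$ and small fixed error. The guarantees are statistical: the polynomials have high degree and the procedure is not computationally efficient.

## 1 Introduction

Firms that want a more diverse workforce often regulate the shortlist and leave the final choice to a manager. Parasurama and Ipeirotis (2023) showed how uncertain the result is. A gender-balanced shortlist can balance the hires or change nothing, depending on how closely the screener and the manager agree. They recommend a screener that *complements* the manager, and they evaluate policies by simulating a "digital twin" of her.

Both proposals depend on knowing the manager. That paper leaves open how to build a complementary screener when job performance is recorded only for hires. The problem goes beyond ordinary missing labels, because a candidate's chance of being hired depends on everyone else on the list. So does the candidate's expected quality *given* a hire. There are about $n^k$ shortlists, and the firm tries one per job. A Gaussian or logit model would connect them, but its policy conclusions would then rest on that functional form.

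This paper asks whether a twin that is valid for every screening policy can be learned without such a form. It can, under two structural assumptions that the original model already makes: applicants are drawn independently, and the manager scores each one independently given the resume. The firm must also have a class of candidate models that contains or approximates the truth, and it must be free to experiment with the shortlist. We obtain three results.

1. **Polynomially many jobs suffice (Theorem 2).** The firm maintains a weighted committee of models and submits the shortlist on which they disagree most. The committee's average forecast becomes accurate on all shortlists simultaneously, in the sense of time-averaged expected error. Every job may have a different, unknown applicant distribution. With finitely many resume types, no model class has to be supplied (Corollary 3).
2. **The exponent of the pool size is two under bounded overlap (Theorem 2 and Proposition 2).** This holds for one hire per job and every fixed $k\ge3$, at small fixed error.
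3. **Experimentation is necessary (Proposition 1).** With one hire per job and fixed $k$, any design that ignores past outcomes can need order $n^k$ jobs to reach small fixed error, even if it randomizes.

The main step is an inequality that exchanges a maximum with an expectation (Theorem 1). Suppose that on each shortlist almost all of the committee agrees. Each member might still be badly wrong on one shortlist of its own, and finding these would require an exhaustive search. We show that independently scored, randomly drawn applicants rule this out.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 contains the results and main proofs, and Section 5 discusses their implications. The lower bounds and one covering argument are proved in the Appendix.

## 2 Related Work

Theoretical work on shortlist policies usually treats the distributions of scores and quality as given. Kleinberg and Raghavan (2018) study the Rooney Rule under implicit bias, and Fershtman and Pavan (2021) study soft affirmative action under noisy evaluation. Parasurama and Ipeirotis (2023, 2025) identify screener–manager correlation as a determinant of diversity and propose complementary screeners. Parasurama and Ipeirotis (2026) show, in a Gaussian model, that excessive agreement can make screening worse than random shortlisting. We ask how to find the best screener when these distributions are unknown.

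The selective labels literature studies outcomes that are seen only after a favorable decision (Lakkaraju et al. 2017). Cowgill (2020) argues that noise in past decisions eases the problem, and Li, Raymond, and Bergman (2024) show the value of exploration in resume screening. In our setting the firm cannot label candidates one at a time, because their outcomes depend on their rivals.

The closest technical work concerns learning from choices among subsets. For the multinomial logit model, Agrawal et al. (2019) bound regret, Zhang and Luo (2024) allow contexts and general function classes, and Chierichetti et al. (2026) learn all subsets simultaneously. Beyond logit, Saha and Gopalan (2020) find the best item under i.i.d. additive noise, and Alovisetti, Mussi, and Metelli (2026) recover a ranking under log-concave noise. Susan et al. (2022) actively learn the frequent rankings of a nonparametric choice model. Here each resume has its own arbitrary score distribution, and the reward may depend on the hidden score. We know of no earlier polynomial bound on all shortlists in this generality.

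We borrow three ideas. Experimenting where models disagree is query by committee (Seung, Opper, and Sompolinsky 1992). Our weight update adapts feel-good Thompson sampling (T. Zhang 2022), and bounding error by attainable information follows Foster et al. (2021, 2023). Testing concatenations of short pieces comes from automata learning (Angluin 1987; Beimel et al. 2000) and the learning of low-rank sequence models (Liu and Moitra 2025). The new ingredient is Theorem 1, with the splicing lemma behind it.

## 3 Model

A firm fills $T$ jobs in sequence. For job $t$, the resumes $X_1,\dots,X_n$ are i.i.d. from a law $P_t$ on a standard Borel space. The law $P_t$ is unknown and may depend on the past. A resume includes the applicant's gender and the job description.

Each applicant has a manager score $Y$ and a true quality $Q\in[0,1]$. A **model** $M$ assigns to each resume a joint law of $(Y,Q)$ under which $Y$ has no atoms. Given the resumes, these pairs are independent across applicants and independent of the past. The true model is $M^*$. It may treat genders and jobs differently. The Gaussian copula model of Parasurama and Ipeirotis (2023), with correlation below one, is a special case.

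The firm reads the resumes and chooses a nonempty shortlist $S$ of at most $k$ applicants. The manager hires the $\min(h,|S|)$ highest scorers. The firm observes the ordered list $O$ of hires and their qualities, and nothing else. Throughout, $1\le h\le k$, $k\ge2$, and $n\ge2k+3$.

### 3.1 Forecasts and Statistics

The **forecast** of $M$ for $S$ is the vector $p_M(S)=(w_i,r_i)_{i\in S}$, where

$$w_i=\Pr\nolimits_M(i\text{ is hired}),\qquad r_i=E_M[Q_i\mathbf 1\{i\text{ is hired}\}].$$

Expected total quality is $\sum_i r_i$, and the expected number of women hired is $\sum_{i\text{ female}}w_i$. We compare forecasts in the $\ell_1$ norm. The **error** of a forecasting rule $\hat p$ on a job is

$$E\max_S\|\hat p(S)-p_{M^*}(S)\|_1 .$$

The maximum is inside the expectation and ranges over all shortlists of the pool.

A **statistic** of $S$ is an observable of the form $\zeta=f(O)$ or $\zeta=Q_if(O)$, with $f$ taking values in $[0,1]$. In the second form, $f$ must vanish unless $i$ is hired. Write $\mu_M(S,\zeta)=E_M\zeta$. For a distribution $\nu$ on models, define

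$$p_\nu(S)=E_{M\sim\nu}\,p_M(S),\qquad V_\nu(S)=\max_\zeta\operatorname{Var}_{M\sim\nu}\mu_M(S,\zeta).$$

The firm has a finite class $\mathcal M$ of models. We assume that some $M^\dagger\in\mathcal M$ satisfies $|\mu_{M^\dagger}-\mu_{M^*}|\le\beta$ for every shortlist and statistic. If $M^*\in\mathcal M$, then $\beta=0$.

### 3.2 Overlap

A model has **overlap $L$** under $P$ if, for $P$-almost every resume, its score law has density at most $L$ relative to the score law of a random applicant. Only the sharper of our two bounds uses this condition.

*Table 1: Notation*

| Symbol | Meaning |
|---|---|
| $n,\ k,\ h$ | Numbers of applicants, shortlist places, and hires |
| $p_M(S)$ | Forecast of model $M$ for shortlist $S$ |
| $\nu,\ p_\nu$ | Committee of models and its average forecast |
| $V_\nu(S)$ | The committee's disagreement on $S$ |
| $\beta$ | Approximation error of the class $\mathcal M$ |
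| $L$ | Overlap bound |

## 4 Theoretical Results

### 4.1 Passive Logs – A Baseline

Call a procedure **passive** if it chooses shortlists without using past outcomes. It may use the resumes and randomize in any way.

**Proposition 1.** *Let $h=1$ and $n\ge4k$. There are a resume law $P$, common to all jobs, and a class with $\ln|\mathcal M|=O(k^2\ln n)$ such that the following holds. A passive procedure whose error on a fresh job is below $4^{-k}/2$ for every $M^*\in\mathcal M$ needs*

$$T>\tfrac1{10}\left(\tfrac{n}{3k}\right)^k .$$

*If all its shortlists have exactly $k$ members, the same bound holds for error below $1/8$.*

The proof is in Appendix A.1. It uses a small group whom the manager always ranks last. Their quality is seen only when the entire shortlist comes from that group, and a passive design almost never assembles such a list.

### 4.2 Shortlists as Inner Products

For each model $M$, fix an atomless benchmark score law with quantile function $y_M(u)$. Let $\bar a=\lfloor(h-1)/2\rfloor$ and $\mathcal H=L^2([0,1];\mathbb R^{\bar a+1})$. For a tuple $A$ of resumes, define its **feature** $\phi^M(A)\in\mathcal H$ by

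$$\phi^M(A)(u,a)=\Pr\nolimits_M\big(\text{exactly $a$ members of $A$ score above }y_M(u)\big),\qquad 0\le a\le\bar a .$$

For $h=1$, this is the product of the members' score distribution functions.

Let $\Pi_d$ project $\mathcal H$ onto the functions that are constant on each of $hd$ equal intervals. Its rank is at most $h^2d$. Define the closed, convex, symmetric set

$$\mathcal C=\{v\in\mathcal H:\ \|v\|\le1,\ \ \|v-\Pi_dv\|^2\le1/d\ \text{ for all }d\ge1\}.$$

**Lemma 1.**

*(a) $\phi^M(A,x)=\mathsf U^M_x\phi^M(A)$ for a linear contraction $\mathsf U^M_x$.*

*(b) Every feature lies in $\mathcal C$.*

*(c) Let the benchmark be the score law of a resume $x_0$. Then $\langle\phi^M(A),\phi^M(A')\rangle$ is the probability that, on the shortlist $(x_0,A,A')$, candidate $x_0$ is hired and is preceded by equally many members of $A$ and $A'$.*

*Proof.* (a) Let $F_x(u)$ be the probability that $x$ scores at most $y_M(u)$. Put

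$$(\mathsf U_x^Mv)(u,a)=F_x(u)v(u,a)+(1-F_x(u))v(u,a-1),\qquad v(u,-1)=0 .$$

At each $u$, this is a convex combination of two contractions. The identity follows from independence.

(b) The coordinates are nonnegative and sum to at most one, so the norm is at most one. Each coordinate is a difference of two nondecreasing $[0,1]$-valued functions. Averaging such a function over $hd$ equal intervals incurs squared error at most $1/(4hd)$. Each of the at most $h$ coordinates therefore contributes at most $1/(hd)$.

(c) Condition on the score of $x_0$. If $a$ members of each tuple beat $x_0$, its rank is $2a+1$. This is at most $h$ exactly when $a\le\bar a$. □

Inner products of features are thus means of statistics, although the features themselves are hidden. The next lemma extracts norms from inner products of *independent* draws.

**Lemma 2.** *Let $\omega,\omega'$ be i.i.d., let $v(\omega)\in\mathcal C$, and let $d\ge1$ be an integer.*

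*(a) There is a kernel $c$ with $E\,c(\omega,\omega')^2\le h^2d$ and $E\|v(\omega)-E_{\omega'}[c(\omega,\omega')v(\omega')]\|^2\le1/d$.*

*(b) For any bounded $\mathcal H$-valued $v^\circ(\omega)$,*

$$E\|v\|^2\le E\|v^\circ\|^2+\frac1d+h\sqrt d\,\Big(E\big[\langle v(\omega),v(\omega')\rangle-\langle v^\circ(\omega),v^\circ(\omega')\rangle\big]^2\Big)^{1/2}.$$

*Proof.* The coordinates of $\Pi_dv$ span a space of scalar random variables of dimension at most $h^2d$. Take an orthonormal basis $(b_l)$ of this space and put $c(\omega,\omega')=\sum_lb_l(\omega)b_l(\omega')$. Then $Ec^2\le h^2d$.

The map $Rv=E_{\omega'}[c(\cdot,\omega')v(\omega')]$ is an orthogonal projection on square-integrable $\mathcal H$-valued random variables, and it fixes $\Pi_dv$. Hence $E\|v-Rv\|^2\le E\|v-\Pi_dv\|^2\le1/d$, which proves (a).

For (b), Pythagoras gives $E\|v\|^2\le E\|Rv\|^2+1/d$. Also,

$$E\|Rv\|^2=E\big[c(\omega,\omega')\langle v(\omega),v(\omega')\rangle\big],$$

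and the same identity holds for $v^\circ$. Subtract the two identities, apply Cauchy–Schwarz, and use $E\|Rv^\circ\|^2\le E\|v^\circ\|^2$. □

### 4.3 Splicing Shortlists

We now compare a model $M$ with an independent model $M^\circ$ on a shortlist that $M$ itself has chosen. We show that it suffices to compare them on spliced lists, in which at most two members depend on $M$.

The setting is as follows. Models range over a finite set, and $\bullet$ stands for either $M$ or $M^\circ$.

- $(M,Z,\bar Z,W)$ is random and independent of $M^\circ$. Here $Z$ and $\bar Z$ are $m$-tuples of resumes, and $(M,Z)$ and $(M,\bar Z)$ have the same law.
- $g^\bullet(A,A',W)=\langle\phi^\bullet(A),\Lambda^\bullet_W\phi^\bullet(A')\rangle$ takes values in $[0,1]$. The operators $\Lambda^\bullet_W$ have norm at most $L$, where $L\ge1$.
- $Z'$ is a copy of $Z$ that is conditionally independent given $M$.
- $B$ and $B'$ are independent copies of $Z$, independent of everything else, including $M$.

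A **test** is either the difference $g^M(B,B',W)-g^{M^\circ}(B,B',W)$ or one of the differences

$$\Gamma(A,A')=\langle\phi^M(A),\phi^M(A')\rangle-\langle\phi^{M^\circ}(A),\phi^{M^\circ}(A')\rangle,$$

where, for some $1\le j\le m$,

$$A\in\{B_{\le j},\,(B_{<j},Z_j)\},\qquad A'\in\{B'_{\le j},\,(B'_{<j},Z'_j)\}.$$

**Lemma 3.** *If every test $\Gamma$ satisfies $E\big[(E[\Gamma^2\mid M,M^\circ])^{1/2}\big]\le\eta$, then*

$$E\big|g^M(Z,\bar Z,W)-g^{M^\circ}(Z,\bar Z,W)\big|\le51L(2m+1)(h^4\eta)^{1/6}.$$

*Proof.* The claim is trivial if $h^4\eta>1$, and the case $\eta=0$ follows by a limit. Otherwise, set $d=\lfloor(h^4\eta)^{-1/3}\rfloor\ge1$.

*Step 1: Compress the features of $M^\circ$.* For each value of $M^\circ$ and each $j\ge1$, apply Lemma 2(a) to $\phi^{M^\circ}(Z_{\le j})$ under the unconditional law of $Z$. Call the kernel $c_j$, and let $c_0=1$. Use this kernel for *both* models:

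$$\psi_j^\bullet=E_B\big[c_j(Z,B)\phi^\bullet(B_{\le j})\big],\qquad e_j^\bullet=\phi^\bullet(Z_{\le j})-\psi_j^\bullet,\qquad \chi_j=\big(E_B\,c_j(Z,B)^2\big)^{1/2}.$$

Then $E\chi_j^2\le h^2d$, $E\|e_j^{M^\circ}\|^2\le1/d$, and $e_0^\bullet=0$. Define the one-step residual

$$\Delta_j^\bullet=\mathsf U^\bullet_{Z_j}\psi^\bullet_{j-1}-\psi_j^\bullet=E_B\big[c_{j-1}(Z,B)\phi^\bullet(B_{<j},Z_j)-c_j(Z,B)\phi^\bullet(B_{\le j})\big].\tag{4.1}$$

By Lemma 1(a), $e_j^\bullet=\mathsf U^\bullet_{Z_j}e_{j-1}^\bullet+\Delta_j^\bullet$. Since the updates are contractions,

$$E\|\Delta_j^{M^\circ}\|^2\le4/d,\qquad\|e_m^M\|\le\sum_{j=1}^m\|\Delta_j^M\|.\tag{4.2}$$

*Step 2: Transfer the residual bound to $M$.* Fix $j$, and put

$$b=h\sqrt d+\chi_{j-1}+\chi_j,\qquad v^\bullet=\Delta_j^\bullet/b .$$

Then $Eb^2\le9h^2d$ and $E\|v^{M^\circ}\|^2\le4/(h^2d^2)$. By (4.1), $v^\bullet$ is a signed average of features with total absolute weight at most one. Hence $v^\bullet\in\mathcal C$.

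Use (4.1) to expand

$$\langle v^M(Z),v^M(Z')\rangle-\langle v^{M^\circ}(Z),v^{M^\circ}(Z')\rangle .$$

There are four terms, one for each test pair $(A,A')$ at level $j$. Since $\chi_{j-1},\chi_j\le b$, Cauchy–Schwarz in $(B,B')$ bounds each term by $(E_{B,B'}\Gamma(A,A')^2)^{1/2}$.

Condition on $(M,M^\circ)$, so that $Z$ and $Z'$ are i.i.d. Apply Lemma 2(b) with $h^2d^2$ in place of $d$, and use Minkowski's inequality on the four terms. Averaging over $(M,M^\circ)$ gives

$$E\|v^M\|^2\le\frac4{h^2d^2}+\frac1{h^2d^2}+4h^2d\,\eta\le\frac9{h^2d^2}.$$

Therefore $E\|\Delta_j^M\|\le(Eb^2)^{1/2}(E\|v^M\|^2)^{1/2}\le9/\sqrt d$. With (4.2), this yields

$$E\|e_m^\bullet\|\le9m/\sqrt d\quad\text{for both models.}\tag{4.3}$$

*Step 3: Join the two halves.* Define $\bar\psi_m^\bullet$, $\bar e_m^\bullet$, and $\bar\chi_m$ from $\bar Z$ with the same kernel. They satisfy the same bounds. Let $\Sigma$ be the sum of the four norms $\|e_m^\bullet\|$ and $\|\bar e_m^\bullet\|$. If each norm is at most one, then

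$$\big|g^\bullet(Z,\bar Z,W)-\langle\psi_m^\bullet,\Lambda_W^\bullet\bar\psi_m^\bullet\rangle\big|\le L\big(\|e_m^\bullet\|+2\|\bar e_m^\bullet\|\big).$$

Moreover,

$$\langle\psi_m^\bullet,\Lambda_W^\bullet\bar\psi_m^\bullet\rangle=E_{B,B'}\big[c_m(Z,B)\,c_m(\bar Z,B')\,g^\bullet(B,B',W)\big].$$

The two values of this expression differ by at most $\chi_m\bar\chi_m\delta$, where $\delta^2=E_{B,B'}[(g^M-g^{M^\circ})(B,B',W)^2]$. By hypothesis and Jensen's inequality, $E\delta\le\eta$.

Since $|g^M-g^{M^\circ}|\le1$ and $\min(1,z)\le\sqrt z$, we obtain

$$|g^M-g^{M^\circ}|(Z,\bar Z,W)\le2L\Sigma+\sqrt{\chi_m\bar\chi_m\delta}.$$

This also holds trivially when one of the four norms exceeds one. By (4.3) and Cauchy–Schwarz, its expectation is at most

$$\frac{72Lm}{\sqrt d}+\sqrt{h^2d\eta}\le\frac{72Lm+1}{\sqrt d}.$$

Finally, $d\ge\frac12(h^4\eta)^{-1/3}$. □

### 4.4 From Agreement on Each Shortlist to Accuracy on All

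**Theorem 1.** *Let the pool be i.i.d. from $P$, let $\nu$ be a finitely supported distribution on models, and let $I=E\max_SV_\nu(S)$. For $M\sim\nu$ independent of the pool,*

$$E\max_S\|p_M(S)-p_\nu(S)\|_1\le K\,I^{1/12}.$$

*The constant may be taken as follows:*

*(i) $K=200k^5\sqrt n$ in general;*

*(ii) $K=200Lk^4n^{1/6}$ if $h=1$ and every model in the support has overlap $L$ under $P$.*

*Proof.* Let $S$ be the maximizing shortlist, with ties broken by a fixed rule. It depends on $M$ and the pool. Let $M^\circ\sim\nu$ be independent of both. Each coordinate of a forecast is the mean of a statistic, so

$$E\|p_{M^\circ}(S)-p_\nu(S)\|_1\le2k\sqrt I.\tag{4.4}$$

It remains to compare $M$ with $M^\circ$ on $S$.

*Step 1: Split the shortlist.* Let $s=|S|$, and order $S$ uniformly at random. Call the first member $Z_0$, the next $m$ members $Z$, and the following $m$ members $\bar Z$. Take $m=\lfloor(s-1)/2\rfloor$ if $h=1$ or $s=1$, and $m=\lfloor(s-2)/2\rfloor$ otherwise. At most two members are left over, and at most one when $h=1$.

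Let $\pi_j$ be the probability that a uniformly random $j$-subset of the $s'=s-1$ rivals of $Z_0$ meets $Z$ and $\bar Z$ equally often. We claim that

$$\pi_j\ge\frac1{kh}\qquad\text{for }0\le j\le\min(h-1,s').$$

This is clear for $j=0$. For $j\ge1$, first consider the probability that $Z$ and $\bar Z$ together receive an even number of the $j$ members.

- If $s'$ is odd, it is $j/s'$ for odd $j$ and $(s'-j)/s'$ for even $j$.
- If $s'$ is even, put $q=2j(s'-j)/(s'(s'-1))$. The probability is $q\ge2/s'$ for odd $j$. For even $j$ it is $1-q$, which equals one if $s'=2$ and is at least $1/3$ if $s'\ge4$.

In every case it is at least $1/k$. Given that the two blocks receive $2a$ members, the number in $Z$ is symmetric and unimodal on at most $2a+1\le h$ values. It therefore equals $a$ with probability at least $1/h$. This proves the claim.

Let $J$ be the number of rivals who beat $Z_0$. Define the statistics

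$$\zeta^w=\frac{\mathbf 1\{J<h,\ \text{equally many members of $Z$ and $\bar Z$ beat }Z_0\}}{kh\,\pi_J},\qquad\zeta^r=Q_{Z_0}\zeta^w,$$

both understood to be zero when $J\ge h$. Averaged over the order of the rivals, their means under any model are $w_{Z_0}/(kh)$ and $r_{Z_0}/(kh)$. Hence

$$E\|p_M(S)-p_{M^\circ}(S)\|_1\le k^2h\sum_{\zeta\in\{\zeta^w,\zeta^r\}}E|\mu_M(S,\zeta)-\mu_{M^\circ}(S,\zeta)|.\tag{4.5}$$

Fix one of these two statistics.

*Step 2: Set up Lemma 3.* We condition differently in the two cases.

In case (i), fix an index $i$, a size $s$, and a resume $X_i=x_0$. Until Step 4, all probabilities are conditional on $X_i=x_0$. Let $\mathcal E$ be the event that $|S|=s$ and applicant $i$ comes first. Each model's benchmark is its score law for $x_0$, and $W$ consists of the leftover members. Put $I_0=E[\max_{S'}V_\nu(S')\mid X_i=x_0]$.

In case (ii), let $\mathcal E=\{|S|=s\}$. Each model's benchmark is its score law for a random applicant, and $W$ consists of $Z_0$ and the leftover member, if any. Put $I_0=I$.

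Conditioning on the score of $Z_0$ shows that, in both cases,

$$\mu_\bullet(S,\zeta)=\langle\phi^\bullet(Z),\Lambda_W^\bullet\phi^\bullet(\bar Z)\rangle,$$

where $\Lambda_W^\bullet$ multiplies by a nonnegative function of $(u,a)$. In case (i), this function is the conditional mean of $\zeta$ given the quantile $u$ of $Z_0$'s score and given that $a$ members of each block beat it. It is at most one. In case (ii), it is also multiplied by the density of $Z_0$'s score, so it is at most $L$. In case (i), set $L=1$.

Let $\alpha(M)=\Pr(\mathcal E\mid M)$ and $\bar\alpha=\Pr(\mathcal E)$, and assume $\bar\alpha>0$. We apply Lemma 3 conditionally on $\mathcal E$. The conditional law of $M$ is $\nu(M)\alpha(M)/\bar\alpha$, and $M^\circ$ still has law $\nu$.

*Step 3: Bound the tests.* In case (i), every test is a difference of means of a statistic on at most $k$ candidates, by Lemma 1(c) and Step 2. In case (ii), an inner-product test is the average of such a difference over a fresh $x_0\sim P$. By Jensen's inequality, we may move that average outside the square.

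Each test list contains at most two model-dependent resumes, namely $Z_j,Z_j'$ or the members of $W$. Given $M$ and $\mathcal E$, a union bound over pool positions shows that one such resume has law at most $(n/\alpha(M))P$. Two resumes from the same pool have joint law at most $(n^2/\alpha(M))P^{\otimes2}$. Replacing the model-dependent resumes by fresh draws from $P$ therefore costs a factor of at most $(n/\alpha(M))^2$ in the conditional second moment.

Call the resulting list $S^{\rm test}$. Its law does not depend on $(M,M^\circ)$. After taking square roots, the factor $\alpha(M)$ cancels against the conditional law of $M$. Jensen's inequality then gives

$$E\big[(E[\Gamma^2\mid M,M^\circ])^{1/2}\big]\le\frac n{\bar\alpha}\big(2\,E\,V_\nu(S^{\rm test})\big)^{1/2}.\tag{4.6}$$

The list $S^{\rm test}$ draws on two pools, through $B$ and $B'$. We next show that it can be assembled from one, in the sense that

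$$E\,V_\nu(S^{\rm test})\le(32/\bar\alpha)^2I_0.\tag{4.7}$$

Let $\ell=\lfloor(n-3)/2\rfloor$. Let $\mathcal N=\{1,\dots,n\}\setminus\{i\}$ in case (i), and $\mathcal N=\{1,\dots,n\}$ in case (ii). Draw a new model, pool, and ordered maximizing shortlist $S$. Independently draw a uniform $\ell$-subset $\mathcal L$ of $\mathcal N$. Declare success if $\mathcal E$ occurs and $|S\cap\mathcal L|\ge m$. On success, output a uniformly random ordered $m$-tuple from $S\cap\mathcal L$.

Given the model, the pool, and $\mathcal E$, the probability of success depends only on $n$, $s$, and $m$. By symmetry, the output is then a uniform ordered $m$-tuple from $S\cap\mathcal N$. Conditional on success, the output thus has exactly the law of $B$.

To bound the success probability, partition $\mathcal N$ at random into two $\ell$-sets and a remainder of at most four indices. Because $2\ell+1\ge2k$, the remainder misses $S$ with probability at least $2^{-4}$. In that event, one of the two sets contains at least $m$ members of $S$. By symmetry, success has probability at least $\bar\alpha/32$.

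Run this construction twice, independently. Unconditionally, the $2\ell$ resumes indexed by the two sets $\mathcal L$ are i.i.d. from $P$. Add $x_0$ and two fresh resumes in case (i), or three fresh resumes in case (ii). The result is a pool of at most $n$ applicants, and when both runs succeed, $S^{\rm test}$ is one of its shortlists. Hence $(\bar\alpha/32)^2E\,V_\nu(S^{\rm test})\le I_0$, which is (4.7).

*Step 4: Sum over the conditioning events.* By (4.6) and (4.7), Lemma 3 applies with $\eta=46n\bar\alpha^{-2}\sqrt{I_0}$. Since $2m+1\le k$,

$$E\big[\mathbf 1_{\mathcal E}\,|\mu_M(S,\zeta)-\mu_{M^\circ}(S,\zeta)|\big]\le97Lkh^{2/3}n^{1/6}\,\bar\alpha^{2/3}I_0^{1/12}.$$

In case (i), integrate over $x_0$. Hölder's inequality bounds the mean of $\bar\alpha^{2/3}I_0^{1/12}$ by $\Pr(\mathcal E)^{2/3}I^{1/12}$. The $nk$ events $\mathcal E$ partition the sample space, so $\sum\Pr(\mathcal E)^{2/3}\le(nk)^{1/3}$. In case (ii) there are $k$ events, and the sum is at most $k^{1/3}$.

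Substituting into (4.5) gives $194k^{10/3}h^{5/3}\sqrt n\,I^{1/12}$ in case (i) and $194Lk^{10/3}n^{1/6}I^{1/12}$ in case (ii). Add (4.4), and use $h\le k$ and $I\le1$. □

### 4.5 Learning the Manager

The learning procedure does not construct spliced lists or estimate $P_t$. Theorem 1 allows it simply to choose the most contested shortlist.

Fix an exploration rate $\rho\in(0,1]$. Take $K$ from Theorem 1, using case (ii) only if $h=1$ and all models in $\mathcal M$ have overlap $L$ under every $P_t$. Set

$$\gamma=\Big(\frac{\ln|\mathcal M|}{\rho T}+4\beta^2\Big)^{1/12},\qquad\kappa=\frac{\gamma^{11}}{10K}.$$

**Procedure.** Let $\nu_1$ be uniform on $\mathcal M$. For job $t$, the twin is $p_t=p_{\nu_t}$. With probability $1-\rho$, use any shortlist and keep the weights. Otherwise, explore:

1. Choose $(S_t,\zeta_t)$ to maximize $\operatorname{Var}_{M\sim\nu_t}\mu_M(S,\zeta)$. Submit $S_t$ and observe $\zeta_t$.
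2. Compute each model's **dissent** on the current pool, $D_t(M)=\max_S\|p_M(S)-p_t(S)\|_1$.
3. Update the weights by
$$\nu_{t+1}(M)\propto\nu_t(M)\exp\Big(\kappa D_t(M)-\big(\mu_M(S_t,\zeta_t)-\zeta_t\big)^2\Big).$$

The dissent bonus raises the weight of a model that disagrees with the committee, until experiments confirm or refute it.

**Theorem 2.** *Under the assumptions of Section 3, for every sequence of applicant laws $P_t$,*

$$\frac1T\sum_{t=1}^TE\max_S\|p_t(S)-p_{M^*}(S)\|_1\le13K\gamma .$$

*In particular, if $M^*\in\mathcal M$ and $\rho=1$, average error $\varepsilon$ is reached with*

$$T=O\big(n^6k^{60}\varepsilon^{-12}\ln|\mathcal M|\big).$$

*If also $h=1$ and all models have overlap $L$ under every $P_t$, then $T=O\big(n^2L^{12}k^{48}\varepsilon^{-12}\ln|\mathcal M|\big)$ suffices.*

*Proof.* Forecast distances are at most $4h\le K$, so we may assume $0<\gamma\le1$. Then $\kappa D_t\le1$.

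Let $\lambda_t(M)=(\mu_M(S_t,\zeta_t)-\zeta_t)^2$. With the inner sum running over exploration jobs only, define

$$\Phi_t=\sum_{M\in\mathcal M}\exp\sum_{\tau\le t}\big(\kappa D_\tau(M)-\lambda_\tau(M)+\lambda_\tau(M^\dagger)\big).$$

Then $\Phi_0=|\mathcal M|$ and $\ln\Phi_T\ge\kappa\sum_{\tau\text{ explored}}D_\tau(M^\dagger)$.

Condition on the past, the pool, and exploration in job $t$. Write $\delta=\mu_M-\mu_{M^\dagger}$ at $(S_t,\zeta_t)$. We have

$$\lambda_t(M^\dagger)-\lambda_t(M)=-\delta^2+2\delta(\zeta_t-\mu_{M^*})+2\delta(\mu_{M^*}-\mu_{M^\dagger}).$$

By Hoeffding's lemma, the exponential of this quantity has mean at most

$$e^{-\delta^2/2+2|\delta|\beta}\le e^{-\delta^2/4+4\beta^2}.$$

Now use Jensen's inequality, together with $e^{\kappa D_t}\le1+2\kappa D_t$ and $e^{-\delta^2/4}\le1-\delta^2/5$. Since $E_{\nu_t}\delta^2\ge\max_SV_{\nu_t}(S)$,

$$E\ln\frac{\Phi_t}{\Phi_{t-1}}\le4\beta^2+2\kappa E_{M\sim\nu_t}D_t(M)-\tfrac15\max_SV_{\nu_t}(S).$$

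Average over the pool and apply Theorem 1 to $\nu_t$ and $P_t$. The right side becomes at most

$$4\beta^2+2\kappa KI^{1/12}-I/5\le4\beta^2+2\kappa K\gamma,$$

because $I^{1/12}\le\gamma+I/\gamma^{11}$.

The exploration coin is independent of the pool and the past. Summing over jobs gives

$$\kappa\rho\sum_tED_t(M^\dagger)\le\ln|\mathcal M|+\rho T(4\beta^2+2\kappa K\gamma).$$

Thus $\frac1T\sum_tED_t(M^\dagger)\le\gamma^{12}/\kappa+2K\gamma=12K\gamma$. Finally, $\|p_{M^\dagger}(S)-p_{M^*}(S)\|_1\le2k\beta\le K\gamma$ for every $S$. □

### 4.6 Size of the Applicant Pool

Under bounded overlap, the exponent of $n$ in Theorem 2 cannot be lowered.

**Proposition 2.** *Let $h=1$ and $k\ge3$. There are a resume law $P$, common to all jobs, and a class of models with overlap $4$ and $\ln|\mathcal M|=O(\ln n)$ such that the following holds. Any procedure, adaptive or not, whose error on a fresh job is below $1/(200k^3)$ for every $M^*\in\mathcal M$ needs $T>n^2/(25k^2)$.*

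The proof is in Appendix A.2. It uses rare candidates who look ordinary until two of them share a shortlist. For fixed $k$ and small fixed error, Theorem 2 and Corollary 1 below match this bound up to the factor $\ln|\mathcal M|=O(\ln n)$.

### 4.7 Implications for Algorithmic Design

A **screening policy** is any randomized map from pools to shortlists. This includes score-and-rank rules, parity constraints, and rules that assess candidates jointly. Let $\mathrm{Qual}(\pi)$ be a policy's expected total quality and $\mathrm{Div}(\pi)$ its expected number of female hires. Hats denote the same quantities computed from a twin. Computing them requires only the distribution of resume pools.

**Corollary 1 (The quality–diversity frontier).** *Suppose the $P_t$ are i.i.d. from a fixed law, and let $\hat p=\frac1T\sum_tp_t$. Then $\hat p$ has error at most $13K\gamma$ on a fresh job. With probability at least $1-\delta$, for $\varepsilon=13K\gamma/\delta$ and all policies $\pi$,*

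$$|\widehat{\mathrm{Qual}}(\pi)-\mathrm{Qual}(\pi)|+|\widehat{\mathrm{Div}}(\pi)-\mathrm{Div}(\pi)|\le\varepsilon .$$

*On this event, take any family of policies and any target $\tau$ that some policy in the family attains. If $\hat\pi$ maximizes $\widehat{\mathrm{Qual}}$ in the family subject to $\widehat{\mathrm{Div}}\ge\tau-\varepsilon$, then*

$$\mathrm{Div}(\hat\pi)\ge\tau-2\varepsilon,\qquad\mathrm{Qual}(\hat\pi)\ge\sup_{\mathrm{Div}(\pi)\ge\tau}\mathrm{Qual}(\pi)-2\varepsilon,$$

*where the supremum is over the family.*

*Proof.* Each $\nu_t$ is independent of job $t$, so the error bound follows from Theorem 2 and convexity. Given the training data, the error of $\hat p$ bounds the displayed discrepancy for every policy. Apply Markov's inequality. Every policy with $\mathrm{Div}\ge\tau$ is then feasible in the estimated problem, which gives the last claim. □

**Corollary 2 (Learning while hiring).** *Let $M^*\in\mathcal M$, and let the $P_t$ be arbitrary. Value a shortlist at $\sum_ir_i+b\sum_{i\text{ female}}w_i$, with a diversity bonus $b\in[0,1]$. When not exploring, choose the twin's best shortlist from any nonempty admissible family. For a suitable $\rho$, expected regret against the best admissible shortlist of each pool is at most*

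$$(2h+26)\,(K^{12}\ln|\mathcal M|)^{1/13}\,T^{12/13}.$$

*Proof.* An exploration job loses at most $2h$. Any other job loses at most twice the twin's worst-shortlist error. The total is at most $2h\rho T+26K\gamma T$. Take $\rho=(K^{12}\ln|\mathcal M|/T)^{1/13}$, for which $K\gamma=\rho$. If this exceeds one, the bound is trivial. □

**Corollary 3 (No model class is needed).** *Suppose there are $N$ resume types, each with an arbitrary joint law of atomless score and quality. Then the average error in Theorem 2 can be made at most $\varepsilon$ with $T=\mathrm{poly}(N,n,k,1/\varepsilon)$.*

The proof is in Appendix A.3.

## 5 Discussion and Conclusion

First, the absence of performance data for rejected applicants does not prevent optimal complementary screening. Under our assumptions, the hires alone reveal the quality–diversity frontier over all screening policies. The firm does not have to estimate the screener–manager correlation or tune a penalty on it. The forecast $r_i$ already measures what a candidate contributes, given how the manager will treat that shortlist.

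Second, how the data are collected matters. Even randomized logs can require order $n^k$ jobs. A twin fitted to logs may predict the current policy well and still be unreliable for a policy that brings different rivals together.

Third, the price of a large pool can be much smaller than the number of shortlists suggests. With one hire and bounded overlap, its exponent is two however long the shortlist is.

### Future Work

Our bounds establish polynomial sample complexity, but they are far too large to set the length of a real experiment. The procedure also enumerates models and shortlists. Better exponents and an efficient implementation remain open, as does the gap between $n^2$ and $n^6$ without overlap.

Exploration may use lists that are short or unbalanced. We have not shown that learning is possible when every training list must have exactly $k$ members or satisfy parity. Finally, the manager's score for a candidate does not react to the other candidates or to the screening policy. Contrast effects and policy-induced bias would require a different argument.

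## Appendix

### A Proofs

Both lower bounds use the following observation. Suppose runs under two models can be coupled so that, with probability at least $1/4$, they output the same forecasting rule and the fresh pool contains a shortlist on which the true forecasts differ by at least $\Delta$. By the triangle inequality, one model has error at least $\Delta/8$. The same conclusion holds if the pair of models is drawn at random.

Let $\mathsf P_j$ be the Legendre polynomial of degree $j$ shifted to $[0,1]$. It satisfies $|\mathsf P_j|\le1$ and $\int\mathsf P_j^2=1/(2j+1)$, and it is orthogonal to all polynomials of lower degree.

#### A.1 Passive Logs

Choose a prime $q\in[n^{k+2},2n^{k+2}]$, and let $P$ be uniform on $\mathbb F_q$. Fix a subset of $\mathbb F_q$ with density $\xi\in[2k/n,3k/n]$. For a polynomial $f$ of degree below $k$, call $x$ *special* if $f(x)$ lies in this subset. When $f$ is uniformly random, any $k$ distinct resumes are special independently.

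Ordinary candidates have $Y$ uniform on $[1,2]$ and $Q=0$. Special candidates have $Y$ uniform on $[0,1]$. Their quality is Bernoulli with conditional mean $(1+\sigma\mathsf P_{k-1}(Y))/2$, where $\sigma=\pm1$. Models are indexed by $(f,\sigma)$.

If a shortlist contains an ordinary candidate, its outcome does not depend on $\sigma$. The same holds for a list of $s<k$ special candidates, because $\int u^{s-1}\mathsf P_{k-1}=0$. On $k$ special candidates, the two forecasts differ by

$$\Delta=k\int_0^1u^{k-1}\mathsf P_{k-1}(u)\,du=\binom{2k-1}{k}^{-1}\ge4^{1-k}.$$

A pool contains a repeated resume with probability at most $n^2/q\le n^{-k}$. Passive shortlists are independent of $f$. Each therefore consists of $k$ special candidates with probability at most $2(3k/n)^k$. If $T\le\frac1{10}(n/3k)^k$, the runs for $\sigma=\pm1$ can be coupled to agree with probability at least $4/5$.

In a fresh pool without repeats, the number of special candidates has mean $n\xi\ge2k\ge4$ and variance at most its mean. By Cantelli's inequality, it is at least $k$ with probability at least $1/2$. Allowing for repeats, this probability is at least $0.49$. Since $0.49-0.2>1/4$, the observation above proves the first claim.

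For lists of exactly $k$ members, give special candidates the constant quality $(1+\sigma)/2$. The same argument applies with $\Delta=1$. Let $\mathcal M$ contain both families, so that $|\mathcal M|\le4q^k$. □

#### A.2 Size of the Applicant Pool

Choose a prime $q\in[n^4,2n^4]$, and let $P$ be uniform on $\mathbb F_q$. Fix a subset with density $\xi\in[2/n,3/n]$. For a nonconstant affine map $f$, call $x$ special if $f(x)$ lies in the subset.

Set $Q=0$. Ordinary scores are uniform on $[0,1]$, and special scores have density $1+\mathsf P_k$. The class contains these models and a null model with no special resumes. All have overlap $4$, and $|\mathcal M|\le q^2$.

On a list of $s\le k$ candidates with exactly one special member, that member wins with probability $\int u^{s-1}(1+\mathsf P_k)=1/s$. Lists with at most one special member therefore behave as under the null model.

Let

$$G(u)=\int_0^u\mathsf P_k=\frac{\mathsf P_{k+1}(u)-\mathsf P_{k-1}(u)}{2(2k+1)}.$$

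Since $k\ge3$, $G$ is orthogonal to $u$. An ordinary candidate facing two special ones wins with probability $\int(u+G)^2=\frac13+\Delta$, where

$$\Delta=\int G^2=\frac1{2(2k-1)(2k+1)(2k+3)}\ge\frac1{24k^3}.$$

Run the procedure under the null model, and draw $f$ independently and uniformly. Two distinct resumes are both special with probability at most $\xi^2$. Each submitted list thus has two special members with probability at most

$$k^2\xi^2/2+n^2/(2q)\le5k^2/n^2 .$$

Until this happens, the run under $f$ can be coupled to the null run. If $T\le n^2/(25k^2)$, the runs agree with probability at least $4/5$.

The number of special candidates in a fresh pool is binomial with mean at least two. It is at least two with probability at least $1/2$, and equals $n$ with probability at most $3^{-9}$. Hence the pool contains two special candidates and an ordinary one with probability at least $0.49$. Some model therefore has error at least $\Delta/8>1/(200k^3)$. □

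#### A.3 Finitely Many Resume Types

Transform scores by the average of the $N$ true score distribution functions. This preserves rankings almost surely, and each type's score now has density at most $N$ on $[0,1]$. Divide $[0,1]$ into $J$ equal cells.

Let $\mathcal M$ consist of all models in which, for each type:

- the cell probabilities are multiples of $J^{-2}$;
- the score is uniform within its cell;
- quality is a function of the cell, with values that are multiples of $J^{-1}$.

Then $\ln|\mathcal M|\le3NJ\ln(J+1)$. Obtain $M^\dagger$ by rounding the true cell probabilities and the true mean qualities within cells.

Two shortlisted candidates share a cell with probability at most $k^2N/(2J)$. Otherwise the cells determine the ranking, and a statistic's conditional mean depends only on the cells and their mean qualities. Rounding changes its mean by at most a further $(k+1)/J$. Thus $\beta\le2k^2N/J$.

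Take $\rho=1$ and $K$ from case (i). Choose $J$ so that $4\beta^2\le\frac12(\varepsilon/13K)^{12}$, and take $T\ge2(13K/\varepsilon)^{12}\ln|\mathcal M|$. Both are polynomial in $N$, $n$, $k$, and $1/\varepsilon$, and Theorem 2 gives average error at most $\varepsilon$. □
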